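# SHARP TOLERANCE THRESHOLDS FOR ZERO DUALITY GAP IN THE METRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Given the shortest tour $H^o$ in a complete graph with positive metric weights, we ask how large its edge tolerances must be in order to force a zero duality gap for the 1-tree relaxation. Suppose that the weight of any single edge outside $H^o$ can be decreased by the fraction $3-\sqrt5\approx0.764$ without destroying the optimality of $H^o$. We prove that the gap is then zero and that, for rational weights, $H^o$ can be found in polynomial time. For every smaller fraction the gap can be positive, and no polynomial algorithm finds $H^o$ unless NP = RP.

If $k$ weights may be decreased together, the exact threshold for zero gap is $1/2$ for $k=2$ and $4/9$ for $3\le k\le\infty$. The hardness below the threshold holds for every finite $k$. In particular, the constant in the known theorem that the subtour relaxation is exact on 1.8-stable metric instances is best possible, even after all comb inequalities are added.

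## 1. Introduction

The tolerance of an edge measures how far its weight can move before a given optimal solution stops being optimal. Libura [7] showed that the tolerances of a shortest tour can be bounded from below by those of a shortest 1-tree, after the weights have been modified by vertex penalties. His analysis has two cases. If some penalty vector makes the tour a shortest 1-tree, every edge receives a nonnegative bound. Otherwise there is a *duality gap*, which has to be subtracted from the bounds and may make them trivial.

This paper studies the converse direction. Do large tolerances imply that the first case occurs? If so, how large must they be?

We answer this for metric weights, measuring the lower tolerance of an edge as a fraction of its weight. The critical fraction is $3-\sqrt5$. Above it, an explicit penalty vector closes the gap, and the resulting bounds for lower tolerances are within a constant factor of the true values. Below it, the gap may be positive and finding the tour is NP-hard under randomized reductions. We also determine the critical fraction when up to $k$ edges are perturbed together, for every $k$.

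The closest earlier work concerns perturbations of all weights at once, that is, stability in the sense of Bilu and Linial [2]. Mihalák, Schöngens, Šrámek and Widmayer [9] solved 1.8-stable metric instances by a greedy algorithm. Angelidakis [1, Chapter 10] proved that the subtour relaxation is exact on these instances. We know of no later improvement of this constant and no earlier matching example. We show that for every $\gamma<1.8$ there is a $\gamma$-stable metric instance with a positive gap. We also show that 1.8 is the threshold for polynomial solvability, unless NP = RP, if stability is assumed for perturbations of any fixed number $k\ge3$ of edges.

Section 2 fixes the notation. Section 3 constructs penalties for instances above the threshold. Section 4 estimates tolerances in a class of auxiliary graphs. These graphs give instances with a positive gap in section 5 and hard instances in section 6, which ends with some concluding remarks.

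## 2. Notation and preliminary results

Let $G=(V,E,c)$ be a complete graph on $n\ge5$ vertices with positive weights satisfying the triangle inequality. We call it an *instance*. Subgraphs are identified with their edge sets, and $l(Q)=\sum_{e\in Q}c(e)$. Let $H^o$ be a shortest tour. By [7, Proposition 1], applied to tours, the lower tolerance of $e\notin H^o$ is

$$c^-(e)=\min\{l(H): H\text{ is a tour},\ e\in H\}-l(H^o).$$

For $k=1,2,\dots,\infty$ define

$$\sigma_k=\min\left\{\frac{l(H)-l(H^o)}{l(Q)}:\ H\text{ is a tour},\ \emptyset\ne Q\subseteq H\setminus H^o,\ |Q|\le k\right\}.\tag{1}$$

This is the largest fraction by which any $k$ weights outside $H^o$ can be decreased with $H^o$ remaining optimal. The perturbed weights need not be metric. We have $\sigma_1\ge\sigma_2\ge\dots\ge\sigma_\infty$ and

$$\sigma_1=\min\{c^-(e)/c(e):e\notin H^o\}.$$

An instance is *$\gamma$-stable* if $l(H\setminus H^o)>\gamma\, l(H^o\setminus H)$ for all tours $H\ne H^o$. This is equivalent to $\sigma_\infty>1-1/\gamma$, so $\gamma=1.8$ corresponds to the fraction $4/9$. The computation of tolerances is studied in [4, 8], and tolerances of sets in [5].

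For a penalty vector $p\in\mathbf R^n$, let $G^p$ have the weights $c^p(i,j)=c(i,j)+p(i)+p(j)$, and let $l^p$ denote weight in $G^p$. A *1-tree* is a spanning tree on $V\setminus\{1\}$ together with two edges at vertex 1. Let $\Delta(p)$ be $l^p(H^o)$ minus the weight of a shortest 1-tree in $G^p$. The duality gap is $\Delta=\inf_p\Delta(p)$.

Write $\partial X$ for the set of edges with exactly one end in $X$. We use two known results.

**Proposition 1** (Held and Karp [3]). The number $l(H^o)-\Delta$ is the minimum of $\sum_e c(e)z(e)$ subject to

$$0\le z\le1,\qquad z(\partial\{v\})=2\quad(v\in V),\tag{2}$$

$$z(\partial X)\ge2\quad(\emptyset\ne X\subsetneq V).\tag{3}$$

**Proposition 2** (Valiant and Vazirani [11]). If a polynomial algorithm finds the satisfying assignment of every Boolean formula which has exactly one, then NP = RP.

The thresholds of this paper are

$$\theta_1=3-\sqrt5,\qquad\theta_2=\tfrac12,\qquad\theta_k=\tfrac49\quad(3\le k\le\infty).$$

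## 3. Penalties for instances with large tolerances

Number the vertices along $H^o$, modulo $n$, and put

$$a_i=c(i,i+1),\qquad b_i=a_{i-1}+a_i,\qquad r_i=\tfrac12\max\{a_{i-1},a_i\}.$$

Part (iii) of the next lemma follows the local exchange arguments for 1.8-stable instances [1, 9], and Theorem 1 for $k=\infty$ is essentially the result of [1]. We include this part to show that three perturbed edges suffice.

**Lemma 1.** The inequality $c(i,j)\ge\mu(r_i+r_j)$ holds for all $(i,j)\notin H^o$ in each of the following cases:

(i) $\sigma_1\ge\tau$, where $0<\tau<1$, and $\mu=2\tau/(2-\tau)^2$;

(ii) $\sigma_2\ge1/2$ and $\mu=1$;

(iii) $\sigma_3\ge\tau$, where $4/9\le\tau<1$, and $\mu=5\tau/(4-4\tau)$. In this case the inequality is strict.

**Proof.** Let $\lambda\le1$ be the smallest ratio of the weights of two adjacent edges of $H^o$. Then $b_i\ge2(1+\lambda)r_i$.

For $(i,j)\notin H^o$, the *2-exchange* replaces $(i,i+1),(j,j+1)$ by $(i,j),(i+1,j+1)$. Here $c(i+1,j+1)\le c(i,j)+a_i+a_j$. The *swap* of $i$ and $i+1$ replaces the edges of weights $a_{i-1},a_{i+1}$ by $(i-1,i+1),(i,i+2)$, whose weights are at most $b_i,b_{i+1}$.

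(i) Put $\rho=\tau/(2-\tau)$. Apply (1) to the 2-exchange with $Q=\{(i+1,j+1)\}$. This gives

$$c(i,j)+(1-\tau)\big(c(i,j)+a_i+a_j\big)\ge a_i+a_j,$$

so $c(i,j)\ge\rho(a_i+a_j)$. Reversing the numbering and averaging, we get $c(i,j)\ge\rho(b_i+b_j)/2$.

The swap with $Q=\{(i-1,i+1)\}$ gives $(1-\tau)b_i+b_{i+1}\ge a_{i-1}+a_{i+1}$, that is, $a_i\ge\rho a_{i-1}$. By symmetry $\lambda\ge\rho$. Hence $c(i,j)\ge\rho(1+\rho)(r_i+r_j)$, and $\rho(1+\rho)=\mu$.

For the other parts put $\delta=\tau/(1-\tau)$, with $\tau=1/2$ in (ii). If $\sigma_k\ge\tau$ and $|H\setminus H^o|\le k$, then $l(H\setminus H^o)\ge(1+\delta)\,l(H^o\setminus H)$. For the swap this yields

$$2a_i\ge\delta(a_{i-1}+a_{i+1}).\tag{4}$$

(ii) Here $\delta=1$, so (4) forces all $a_i$ to have a common value $a$. The 2-exchange gives $2c(i,j)+2a\ge4a$, as required.

(iii) Here $\delta\ge4/5$. If $a_{i-1}\ge2a_i$, then (4) gives $a_i\ge2a_{i+1}$, and repeating this around the tour is contradictory. By symmetry $\lambda>1/2$.

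We may assume that $r_i\ge r_j$ and, reversing the numbering if necessary, that $a_j=2r_j$. We claim that

$$2c(i,j)\ge\delta(b_i+a_j).\tag{5}$$

If $j\ne i-2$, move vertex $i$ between $j$ and $j+1$. This removes edges of total weight $b_i+a_j$ and adds three new edges of total weight at most $b_i+a_j+2c(i,j)$, which proves (5). If $j=i-2$, the swaps of $i-1,i$ and of $i-2,i-1$ give

$$c(i,j)\ge(1+\delta)a_{i-2}+\delta a_i-a_{i-1},\qquad c(i,j)\ge(1+\delta)a_{i-1}+\delta a_{i-3}-a_{i-2},$$

and their sum implies (5). Finally, (5) gives

$$c(i,j)\ge\delta\big((1+\lambda)r_i+r_j\big)\ge\delta(1+\lambda/2)(r_i+r_j)>\tfrac54\delta(r_i+r_j).\qquad\square$$

**Theorem 1.** Let $1\le k\le\infty$ and $\sigma_k\ge\theta_k$. Then $\Delta(p)=0$ for the penalties $p(i)=-r_i$. If moreover $k\ne2$ and the weights are rational, then $H^o$ can be found in polynomial time.

**Proof.** The number $3-\sqrt5$ is the root of $2\tau=(2-\tau)^2$ in $(0,1)$. Thus Lemma 1 applies with $\mu=1$, and $c^p\ge0$ outside $H^o$. On $H^o$ we have $c^p\le0$, because $a_i\le r_i+r_{i+1}$. So no set of edges is lighter than $H^o$ in $G^p$.

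If $k\ge3$, then $c^p>0$ outside $H^o$. The same holds for $k=1$ and rational weights, since then $\sigma_1>\theta_1$ and Lemma 1 applies with some $\mu>1$. In both cases $H^o$ is the unique minimizer of $\sum c^p(e)z(e)$ subject to (2). Under (2) the penalties change the objective by a constant, so $H^o$ is found by linear programming. □

Let $t_p^-(e,H^o)$ be the lower tolerance of $e$ with respect to $H^o$ regarded as a shortest 1-tree in $G^p$. It is the lower bound for $c^-(e)$ proposed in [7].

**Corollary 1.** If Lemma 1 applies with $\mu>1$, then for $p(i)=-r_i$ and every $e\notin H^o$,

$$t_p^-(e,H^o)\ge\frac{\mu-1}{2\mu}\,c^-(e).$$

**Proof.** A 1-tree containing $e$ weighs at least $l^p(H^o)+c^p(e)$ in $G^p$, and $c^p(e)\ge(1-1/\mu)c(e)$. The 2-exchange shows that $c^-(e)\le2c(e)$. □

## 4. Edge tolerances for auxiliary graphs

The constructions in sections 5 and 6 use the same kind of graph. It combines the usual reduction from directed to undirected Hamiltonian circuits [6] with the device of forcing an edge by subdividing it (see e.g. [10]). The weights are chosen so that the estimates of Lemma 1 are nearly tight.

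Let $D$ be a digraph with at least three nodes and a distinguished Hamiltonian circuit. Loops are allowed, but parallel arcs are not. We form a simple graph $\Gamma$ with weights $w$ as follows.

Each node $v$ is replaced by a path with $2h-1$ edges, where $h\ge4$. This path is a *rail*, and its ends $v^-,v^+$ are *ports*. Each arc $(u,v)$ is replaced by an edge $u^+v^-$ of weight 1, called a *link*. For a rational parameter $0<\eta\le1/10$, the $j$-th edge of every rail has the weight

$$w_j=\begin{cases}s,\text{ a fixed rational within }\eta\text{ of }(\sqrt5-1)/2,&\text{if }k=1,\\ 1,&\text{if }k=2,\\ \eta+(1-\eta)2^{-\min\{j,\,2h-j\}},&\text{if }k\ge3.\end{cases}$$

We always assume $2^h\eta\ge3$. The weight $\Lambda$ of a rail is at least $(2h-1)\eta$, so it can be made arbitrarily large.

Let $n$ be the number of vertices of $\Gamma$. From now on $H^o$ denotes the tour of $\Gamma$ given by the distinguished circuit; its optimality will follow from our estimates. It consists of $n$ lightest edges of $\Gamma$.

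Let $H\ne H^o$ be any tour of the complete graph on the vertices of $\Gamma$. A *routing* of $H$ treats each $e\in H$ in one of two ways:

- it assigns to $e$ a simple path $P_e$ of $\Gamma$ joining its ends, and then $L(e)=w(P_e)$; or
- it declares $e$ a *jump*, and then $L(e)=20$.

We require $P_e=e$ for $e\in H\cap H^o$. Let $\nu$ be the number of jumps, and let $m(f)$ be the number of paths containing the edge $f$. Let $F$ be the multigraph with multiplicities $m$. The *excess* of the routing is

$$x=L(H)-w(H^o),\qquad\text{where } L(Q)=\sum_{e\in Q}L(e).$$

Write $\chi$ for incidence vectors. Let $C$ be the set of edges on which $m$ and $\chi_{H^o}$ differ in parity, and let $O=\{f\in H^o:m(f)=0\}\subseteq C$. There is a unique multigraph $J$, identified with its vector of multiplicities, such that

$$m=\chi_{H^o}+\chi_C-2\chi_O+2J.$$

Consequently

$$x=w(C)-2w(O)+2w(J)+20\nu,\tag{6}$$

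$$L(H\setminus H^o)=x+w(H^o\setminus H).\tag{7}$$

The routing is *plain* if $\nu=0$ and $C=\emptyset$. A plain routing has $x=2w(J)$. It also has $J\neq\emptyset$, for otherwise all $n$ paths would be single edges and $H=H^o$.

**Lemma 2.** For every routing and every nonempty $Q\subseteq H$ we have $L(Q)\le x+|Q|$.

**Proof.** Delete $Q$ and all jumps from $H$, say $j$ edges in total. The remaining paths form a graph on all $n$ vertices with at most $j$ components. It has at least $n-j$ distinct edges, so its weight is at least $w(H^o)-j$. Hence $x\ge L(Q)+20(j-|Q|)-j\ge L(Q)-|Q|$. □

**Lemma 3.** Let $k=1$. For every plain routing and every $e\in H$,

$$\frac{x}{L(e)}\ge\min\left\{\frac{2s}{1+s},\ \frac{2+2s}{3+2s},\ \frac{2}{2+s}\right\}.$$

**Proof.** The multigraph $F-P_e$ is connected and spanning, because the other paths form a walk through all vertices.

Suppose that all edges of $J$ lie in $H^o$. Then $P_e$ has at most one edge of multiplicity 1, as the removal of two edges disconnects a cycle. So $L(e)\le1+w(J)$. Since $w(J)\ge s$, we obtain the first ratio.

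Suppose that $J$ contains a link outside $H^o$ and at least one more edge, counted with multiplicity. Then $x\ge2+2s$, and Lemma 2 gives the second ratio.

In the remaining case $J$ is a single link $u^+v^-\notin H^o$ and $x=2$. An inner vertex of $P_e$ has degree at least 4 in $F$, so it is $u^+$ or $v^-$. Therefore $L(e)\le2+s$, unless $P_e$ consists of $u^+v^-$ and the links of $H^o$ at $u^+$ and $v^-$. In that event the segment of $H^o$ running forward from $v^-$ to $u^+$ would be separated from the other vertices in $F-P_e$, which is impossible. □

For a vertex set $X$, let $N(X)$ be the set of edges of $H^o$ with an end in $X$. Let $W$ be the set of all ends of edges of $C$ and of jumps.

**Lemma 4.** Let $k\ge3$ and $\kappa=2+w_1=(5+\eta)/2$. For every routing,

$$w(H^o\setminus H)\le w(N(W))+\kappa\,w(J).$$

**Proof.** The definition of the weights gives two properties of every $f\in H^o$:

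(a) the two edges adjacent to $f$ in $H^o$ weigh together at most $\frac52w(f)$;

(b) each of them weighs at most $2w(f)$.

For the middle edge of a rail, (a) uses $2^h\eta\ge3$.

We assign every $f\in H^o\setminus(H\cup N(W))$ to a component of $J$. The multiplicity $m(f)$ is odd. If $m(f)\ge3$, assign $f$ to the component containing it. If $m(f)=1$, the unique path containing $f$ has more than one edge, since $f\notin H$. Choose an end $u$ of $f$ which is an inner vertex of this path. As $u\notin W$, two further paths end at $u$, so $4\le\deg_F(u)=2+2\deg_J(u)$. Assign $f$ to the component containing $u$.

It suffices to show that each component $K$ receives weight at most $\kappa w(K)$. All edges assigned to $K$ lie in $N(V(K))$.

*Case 1: $K$ has at least two edges, counted with multiplicity.* We prove that $w(N(V(K)))\le\kappa w(K)$. Suppose first that $K$ consists of two edges $g,g'$.

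- If they are copies of one edge, the left side is at most $\frac72w(g)$ for $g\in H^o$, and equals $2+2w_1$ otherwise. Both are at most $2\kappa w(g)$.
- If they are distinct edges of $H^o$, add the inequalities (a) for $g$ and $g'$.
- If $g\notin H^o$ and $g'$ is another link, the left side is at most $(2+2w_1)+2=2\kappa$.
- If $g\notin H^o$ and $g'$ is a rail edge, it equals $2+2w_1+w_2\le\kappa(1+w_1)$.

A larger $K$ is built from such a pair by adding edges one at a time, keeping it connected. An added edge $g$ brings at most one new vertex. It increases the left side by at most $2w(g)$: this follows from (b) if $g\in H^o$, and from $1+w_1\le2$ otherwise.

*Case 2: $K$ is a single edge $g=uv\in H^o$.* By (a) it is enough to show that $g$ itself is not assigned. If it were, then $u,v\notin W$, and exactly two edges of $F$ would leave $\{u,v\}$. So at most two edges of $H$ would leave $\{u,v\}$. This means $g\in H$, a contradiction.

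*Case 3: $K$ is a single link $g=uv\notin H^o$.* The four edges of $N(\{u,v\})$ have weights $1,1,w_1,w_1$. It is enough to show that one of them is not assigned to $K$. Suppose that all four are. Then $u,v\notin W$ and $m(g)=2$. Each of the four edges lies on just one path, and its end in $\{u,v\}$ is an inner vertex of that path. Hence the two paths ending at $u$ both use $g$, and so do the two paths ending at $v$. As $m(g)=2$, two distinct edges of $H$ would join $u$ and $v$, which is impossible. □

**Proposition 3.** Let $1\le k\le\infty$ and $0<\theta<\theta_k$. For all sufficiently small $\eta$, independently of $D$ and $h$, every plain routing satisfies

$$x\ge\theta L(Q)\quad\text{for all }Q\subseteq H\setminus H^o\text{ with }|Q|\le k.\tag{8}$$

For $k\ge3$, (8) holds for every routing with $w(H^o\setminus H)\le\kappa x/2$.

**Proof.** For $k=1$, all three ratios of Lemma 3 equal $3-\sqrt5$ at $s=(\sqrt5-1)/2$. For $k=2$, a plain routing has $x\ge2$, and Lemma 2 gives $L(Q)\le x+2\le2x$. For $k\ge3$, a plain routing has $W=\emptyset$, so $w(H^o\setminus H)\le\kappa x/2$ by Lemma 4. This inequality and (7) give $L(H\setminus H^o)\le(9+\eta)x/4$. □

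In the next two sections a number $0<\tau<\theta_k$ is given. We fix $\theta\in(\tau,\theta_k)$, then $\eta$ as in Proposition 3, and a rational $\varepsilon\in(0,1/2)$ with

$$(1-2\varepsilon)\theta\ge\tau.\tag{9}$$

The instances will be defined by shortest paths for lengths $\ell$ satisfying $(1-\varepsilon)w\le\ell\le w$, with $\Lambda\ge4$. A cycle of $\Gamma$ contains a whole rail or at least four links, so its weight is at least 4. Hence every edge of $\Gamma$ is the unique $\ell$-shortest path between its ends. Routing along shortest paths therefore meets the requirement $P_e=e$ on $H\cap H^o$.

## 5. Instances with a positive duality gap

A *comb* consists of a set $Y\subseteq V$ and an odd number $b\ge3$ of disjoint sets $T_1,\dots,T_b$, each meeting both $Y$ and its complement. Every tour satisfies the *comb inequality*

$$z(\partial Y)+\sum_{i=1}^b z(\partial T_i)\ge3b+1.\tag{10}$$

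**Theorem 2.** For every $1\le k\le\infty$ and every $0<\tau<\theta_k$ there is an instance with rational weights, $\sigma_k\ge\tau$ and $\Delta>0$. Moreover, some vector of cost less than $l(H^o)$ satisfies (2), (3) and all comb inequalities.

The instance has many nested levels of 2-factors, each slightly cheaper than $H^o$. A tour cannot profit from them, because it must pay to reconnect their cycles. A fractional solution can make one payment which restores the cut constraints on all levels at once.

**Construction.** Take $\Lambda\ge200$ and an integer $d\ge320/\varepsilon$. A *block* of height 0 is a single node. A block of height $j\ge1$ is a sequence consisting of a new first node, then 100 blocks of height $j-1$ (its *children*), then a new last node.

Arrange 100 blocks of height $d$ in a cycle. The resulting cyclic order of the nodes is the distinguished circuit of $D$. For every block add a *return arc* from its last node to its first node; for height 0 this is a loop. For every block of positive height add a *bypass arc* from its first node to its last node.

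Every port of $\Gamma$ now meets exactly two links, one of them in $H^o$. So the links form disjoint cycles, which we call *rings*, and their edges lie alternately in and outside $H^o$.

- Each block of positive height has a ring. It comes from the bypass arc of the block, the return arcs of its children, and the 101 circuit arcs entering or leaving its children.
- One more ring comes from the return arcs of the 100 top blocks and the circuit arcs between them. We regard the top blocks as its children.

Every ring has at least 200 links. Any two edges of $H^o$ in the same ring form an edge cut of $\Gamma$, since they cut off the children lying between them. Any two edges of the same rail also form an edge cut.

Let $\ell=1-\varepsilon$ on the links outside $H^o$ and $\ell=w$ elsewhere. The instance is the metric

$$c(u,v)=\min\{20,\ \mathrm{dist}_\ell(u,v)\}.$$

**Lemma 5.** Every routing in this graph satisfies

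$$x-2w(J)\ge0.98\,w(C)+12\nu,\tag{11}$$

$$w(N(W))\le1.08\,w(C)+13\nu.\tag{12}$$

**Proof.** Only ends of jumps can have odd degree in $C$. Thus $C$ splits into edge-disjoint simple cycles and at most $\nu$ simple paths. Divide each of these into *sections*, that is, maximal connected parts lying in one ring or one rail.

A whole ring is one section. Any other cycle with $j$ rails has $2j$ sections. A path with $j$ whole rails has at most $2j+3$ sections. Since rails and rings weigh at least 200, the total number $q$ of sections satisfies

$$q\le w(C)/100+3\nu.$$

The set $O\subseteq C$ meets at most $q$ rings and rails. Delete its edges from $\Gamma$ one at a time. Within a ring or rail, every edge deleted after the first is a bridge at the moment of its deletion. Hence $\Gamma-O$ has at least $1+|O|-q$ components. It contains the support of $F$, which has at most $\max\{1,\nu\}$ components. Therefore

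$$w(O)\le|O|\le q+\nu\le w(C)/100+4\nu,$$

and (6) gives (11).

The edges of $H^o$ meeting a rail section weigh at most 2 more than the section. A ring section with $j$ links meets at most $j+1$ rail edges and at most $(j+3)/2$ links of $H^o$. For $k\ge3$ we have $w_1\le0.55$, so these edges weigh at most $1.05j+3$. The ends of jumps contribute at most $4\nu$. Thus $w(N(W))\le1.05\,w(C)+3q+4\nu$, which gives (12) for $k\ge3$. □

The proof establishes (11) for every $k$, but (12) only for $k\ge3$. We assert and use (12) only in that case.

**Proof of Theorem 2.** We first show that (8) holds for every routing. For $k\ge3$, Lemmas 4 and 5 give

$$w(H^o\setminus H)\le\tfrac54\big(x-2w(J)\big)+\kappa w(J)\le\kappa x/2,$$

and Proposition 3 applies. For $k\le2$, plain routings are covered by Proposition 3. In any other routing either $\nu\ge1$ or $C$ contains a cycle. Then $x\ge12$ by (11), and Lemma 2 gives $x/L(Q)\ge12/14>\theta$.

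Now let $H\ne H^o$ be a tour. Route it along $\ell$-shortest paths, with jumps where the distance exceeds 20. Then $l(Q)\le L(Q)$ for all $Q\subseteq H$, and by (11)

$$l(H)-l(H^o)=x-\varepsilon\sum_{f\notin H^o}m(f)\ge x-\varepsilon\big(w(C)+2w(J)\big)\ge(1-2\varepsilon)x.$$

By (8) and (9), $H^o$ is the unique shortest tour and $\sigma_k\ge\tau$.

It remains to construct the fractional solution. For a ring $R$, let $z_R$ be the incidence vector of the symmetric difference of $H^o$ and $R$. This is a 2-factor of cost at most $l(H^o)-100\varepsilon$. Let $n_R\ge8$ be the number of vertices of $\Gamma$ in one child of $R$. Each child spans a cycle of $z_R$, and the remaining vertices, if any, form one larger cycle. So every cycle of $z_R$ has at least $n_R$ vertices.

Let $\bar z$ be the average of all tours, so that $\bar z(e)=2/(n-1)$. For sufficiently small $t>0$, the vector

$$z^*=\Big(1-t-t\sum_R\frac{n_R}8\Big)\chi_{H^o}+t\bar z+t\sum_R\frac{n_R}8z_R$$

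is a convex combination of 2-factors. It therefore satisfies (2).

*Cost.* At least half of the nodes are blocks of height 0. So the blocks of each height together contain at least $n/2$ vertices, and $\sum_R100\,n_R\ge(d+1)n/2$. The cost of $\bar z$ is at most $20n$. Hence

$$\sum_ec(e)z^*(e)-l(H^o)\le tn\Big(20-\frac{\varepsilon(d+1)}{16}\Big)<0.$$

*Cut constraints.* For $\emptyset\ne X\subsetneq V$ put $\varphi_X(z)=z(\partial X)-2$. Say that $R$ *misses* $X$ if $z_R(\partial X)=0$. If $R$ does not miss $X$, then $\varphi_X(z_R)\ge0$, because a 2-factor crosses every cut an even number of times. Thus (3) holds for $z^*$ when no ring misses $X$.

Suppose that $R$ misses $X$. Then $R$ contains the nonempty set $H^o\cap\partial X$, so no other ring misses $X$. Both sides of the cut are unions of cycles of $z_R$, and therefore

$$\varphi_X(\bar z)=\frac{2|X|(n-|X|)}{n-1}-2\ge n_R-2.\tag{13}$$

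It follows that $\varphi_X(z^*)\ge t(n_R-2-n_R/4)\ge0$.

*Comb inequalities.* Let $\psi(z)$ be the left side of (10) minus the right side. The edges between $T_i\cap Y$ and $T_i\setminus Y$ lie in $\partial Y$, and these edge sets are disjoint for different $i$. For $z\ge0$ this gives

$$\psi(z)\ge-1+\tfrac12\sum_X\varphi_X(z),\tag{14}$$

where $X$ runs over the $3b$ sets $T_i$, $T_i\cap Y$ and $T_i\setminus Y$.

Let $R$ miss $j_R$ of these sets. Then $\psi(z_R)$ is an even integer which is at least $-1-j_R$. Hence $\psi(z_R)\ge-2j_R$. If all $j_R$ vanish, then $\psi(z^*)\ge0$. Otherwise (13) and (14) give

$$\psi(\bar z)\ge-1+\sum_Rj_R\frac{n_R-2}2\ge\sum_R\frac{j_Rn_R}4,$$

and again $\psi(z^*)\ge0$. □

Taking $k=\infty$ and $1-1/\gamma<\tau<4/9$, we obtain the following.

**Corollary 2.** For every $1<\gamma<1.8$ there is a $\gamma$-stable metric instance on which the subtour relaxation, even with all comb inequalities, has value less than $l(H^o)$.

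## 6. Complexity below the threshold and conclusions

**Theorem 3.** Let $k$ be finite and $0<\tau<\theta_k$. Unless NP = RP, no polynomial algorithm finds the shortest tour in every instance with rational weights and $\sigma_k\ge\tau$.

**Proof.** An *exact cover* for a family $\mathcal S$ of nonempty subsets of $U$ is a subfamily which partitions $U$. We first recall a reduction from satisfiability which preserves the number of solutions.

Bring the formula to conjunctive form with at most three literals per clause, using one new variable for each gate. Let $U$ consist of the variables, the clauses and the occurrences of literals. For each variable and truth value, take the set consisting of the variable and the occurrences made false. For each clause and each nonempty set of its occurrences, take the set consisting of the clause and those occurrences. Exact covers correspond bijectively to satisfying assignments.

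By Proposition 2 it therefore suffices to find the exact cover $\mathcal X^o$ of a family which has exactly one.

*Construction.* Put $M=|U|+\lceil k/\varepsilon\rceil$. Give each $S\in\mathcal S$ the *labels* $0$ and $(u,i)$, for $u\in S$ and $1\le i\le M$.

For each label $\beta$ form a directed cycle with one node $v(\beta,S)$ for every set $S$ carrying that label. Call the arcs of these cycles *idle*, and let $v'(\beta,S)$ be the successor of $v(\beta,S)$. For each $S$, order its labels cyclically. Whenever $\beta'$ follows $\beta$ in this order, add an *active* arc from $v(\beta,S)$ to $v'(\beta',S)$. This defines $D$. Form $\Gamma$ with

$$\Lambda\ge2+\max\{4k,\ (M+1)|U|\}.$$

Let $\ell=1$ on active links and $\ell=(1-\varepsilon)w$ elsewhere, and let $c=\mathrm{dist}_\ell$. The construction takes polynomial time and does not use $\mathcal X^o$.

The links form disjoint cycles, one for each $S$, with idle and active links alternating. For $\mathcal X\subseteq\mathcal S$, let $Z(\mathcal X)$ be the 2-factor consisting of all rails, the active links of the sets in $\mathcal X$, and the idle links of the other sets.

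The 2-factor $Z(\mathcal X^o)$ is a tour. Indeed, it follows the cycle of label 0, and at each $S\in\mathcal X^o$ it traverses in turn the whole cycles of the other labels of $S$. Take this tour as $H^o$. It has at most $(M+1)|U|$ active links.

*Tolerances.* Route a tour $H\ne H^o$ along $\ell$-shortest paths, without jumps. Let $\alpha$ be the number of active links of $F$, counted with multiplicity, minus their number in $H^o$. Then

$$l(H)-l(H^o)=(1-\varepsilon)x+\varepsilon\alpha.\tag{15}$$

Let $\emptyset\ne Q\subseteq H\setminus H^o$ and $|Q|\le k$. We show that (15) is at least $(1-2\varepsilon)\theta L(Q)$. All degrees in $F$ are even, so the multiplicities along a rail have a common parity.

*Case 1: the routing is plain.* Then $\alpha\ge0$, and (8) applies.

*Case 2: some rail has even multiplicities.* Since $F$ is connected, at most one edge of this rail is unused. The support of $F$ weighs at least $w(H^o)-1$, and the second copies on the rail weigh at least $\Lambda-1$. So $x\ge\Lambda-2$. By the choice of $\Lambda$ we have $\alpha\ge-x$, and Lemma 2 gives $L(Q)\le x+k\le5x/4$. Thus (15) is at least $(1-2\varepsilon)\frac45L(Q)$, and $\frac45>\theta$.

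*Case 3: all rails have odd multiplicities, and the routing is not plain.* At each port exactly one link has odd multiplicity. So the edges of odd multiplicity form $Z(\mathcal X)$ for some $\mathcal X\ne\mathcal X^o$.

Suppose that $\mathcal X$ leaves $y$ elements uncovered. Only active links of even multiplicity leave the $My$ label cycles of these elements. Since $F$ is connected, it contains at least $My$ distinct such links. Hence $F$ has at least

$$M\Big(\sum_{S\in\mathcal X}|S|+2y\Big)\ge M(|U|+1)$$

active links, counted with multiplicity. The inequality holds because $\mathcal X$ is not an exact cover. Thus $\alpha\ge M-|U|\ge k/\varepsilon$. By Lemma 2, (15) is at least $(1-\varepsilon)(x+k)\ge(1-\varepsilon)L(Q)$.

Since $l(Q)\le L(Q)$, it follows from (9) that $H^o$ is the unique shortest tour and $\sigma_k\ge\tau$. An algorithm which finds $H^o$ also finds $\mathcal X^o$. □

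For $k\ge3$ the reduction also allows $k$ to grow. If $|U|,|\mathcal S|\le N\le k$, it has $n=O(k^2N^3)$ vertices. Taking $k$ to be a large constant multiple of $N^3$ gives $k\ge n^{1/3}$. So the hardness below $4/9$ persists when stability is promised for all perturbations of at most $n^{1/3}$ edges outside $H^o$.

Table 1 collects the results.

**TABLE 1**

| Perturbed edges $k$ | Exact threshold for $\Delta=0$ | As a factor $1/(1-\theta_k)$ | Finding $H^o$ below the threshold |
|---|---|---|---|
| $1$ | $3-\sqrt5$ | $2+\sqrt5$ | not polynomial unless NP = RP |
| $2$ | $1/2$ | $2$ | not polynomial unless NP = RP |
| fixed $k\ge3$ | $4/9$ | $9/5$ | not polynomial unless NP = RP |
| $\infty$ | $4/9$ | $9/5$ | not settled here |

The threshold for $k=2$ lies at the end of the possible range, since swapping the ends of a shortest edge of $H^o$ shows that always $\sigma_2\le1/2$.

The same swap explains why we have worked with lower tolerances. It shows that some $e\in H^o$ has upper tolerance $c^+(e)\le2c(e)$. The instances of Theorem 2 for $k=2$ have a positive gap, although $c^+(e)\ge(2-4\varepsilon)c(e)$ for all $e\in H^o$. Thus no bound on relative upper tolerances below the extreme value 2 forces a zero gap.

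We have not determined whether $\gamma$-stable metric instances can be solved in polynomial time for some $\gamma<1.8$. By Corollary 2, such an algorithm cannot rest on the exactness of the subtour or comb relaxation. By Theorem 3, unless NP = RP, its correctness must depend on perturbations of an unbounded number of edges.
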